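# Rao-Blackwellized Langevin Sampling Keeps Every Training Point or Only One

Claude

*Autonomous unpublished manuscript*

## Abstract

Rawal (2026) identified the Rao-Blackwellized target $r_\sigma$ of denoising score matching on a submanifold $M\subset\mathbb R^D$ and proposed it as a Langevin drift. We determine the small-noise equilibrium of this sampler when the data law is a dense training set without near-duplicates. On a real-analytic manifold there are two possibilities. Either every training point keeps positive mass, or, for almost every such set, the equilibrium converges to a single training point. A symmetry condition on the embedding decides which occurs, and the round sphere is the only compact analytic hypersurface that avoids collapse. Even on $S^2$, two nearby modes at angle $2\theta$ have their weight ratio raised to the power $\sec\theta$. On every compact manifold, the sampler is inconsistent for some two-point law. These results follow from a spanning-tree formula for the equilibrium with explicit constants.

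## 1 Introduction

Under the manifold hypothesis, the data law has no ambient density, and denoising score matching (DSM) learns a surrogate for its score. Rawal (2026) showed that the best surrogate depending on a noisy point only through its projection to $M$ is a conditional expectation $r_\sigma$. For a fixed smooth positive density $q$, it equals $\nabla_M\log q+O(\sigma^2)$. This suggests running Langevin dynamics on $M$ with drift $r_\sigma$.

Training, however, uses an empirical measure, and data often have separated modes. The relative mass of the modes then depends on the drift in the gaps between them, where the expansion does not apply. We therefore ask: *Does the Rao-Blackwellized sampler return the distribution it was trained on?*

For ordinary DSM the answer is yes. The exact score is a gradient, and its Langevin equilibrium tends to the data law. We show that averaging this score over the normal fibers destroys that property. The drift $r_\sigma$ descends the *chordal* distance to a training point, but it chooses that point by the *tangential* distance. On a curved manifold the two differ, and the barriers on the two sides of a gap need not match.

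Our contributions are as follows.

1. We compute the equilibrium weights of two nearby modes on any compact manifold, up to a factor $1+o(1)$. The sampler is never consistent for all two-point laws.
2. We extend the formula to dense training sets and prove the all-or-one dichotomy. It covers i.i.d. samples after a vanishing fraction of near-duplicates is removed.
3. We work out the main examples. Spheres, products of spheres and rotation groups reproduce equal weights. All other analytic hypersurfaces collapse. On a closed curve, equally spaced data yield only points of nearly maximal curvature.

## 2 Relation to Prior Work

**Score matching on manifolds.** DSM is due to Vincent (2011). The target and sampler studied here come from Rawal (2026). His results concern a fixed smooth positive density and are compatible with ours. Li et al. (2025) show that score errors of order one can change the limiting density on $M$ arbitrarily. They also analyze a tempered non-gradient sampler under a WKB ansatz. We assume neither an estimation error nor an ansatz.

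**Mode weights.** Scores are only weakly sensitive to the weights of separated modes (Song and Ermon, 2019; Wenliang and Kanagawa, 2020), and small score errors can defeat Langevin dynamics (Cao et al., 2026). Those are failures of estimation or mixing. The failure below occurs for the exact risk minimizer at exact equilibrium.

**Metastability.** The spanning-tree description of small-noise equilibria is due to Freidlin and Wentzell (2012). That the dynamics in rarely visited regions can decide the occupation of the wells goes back to Landauer (1975). For sharp transition rates, see Bovier et al. (2004) in the reversible case, and Bouchet and Reygner (2016), Landim et al. (2019) and arXiv:2612.22087 in the non-reversible case. We borrow the use of hitting probabilities and explicit test functions from this literature. Its usual setting is a fixed smooth drift with saddle points. Our rescaled drift depends on $\sigma$ and has a discontinuous limit, so we derive the rates directly.

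**Geometry of point sets.** Chu, Miller and Sheehy (2017) proved that the nearest-neighbor geodesic distance on a finite set equals the shortest-path distance for squared edge lengths. This suggested our method for excluding transitions that cut through a third basin. We implement it with the $C^{1,1}$ extension theorem of Wells (1973), using the formula of Azagra, Le Gruyer and Mudarra (2018).

To our knowledge, the equilibrium of this sampler for separated modes has not been studied before.

## 3 Setup

Let $M\subset\mathbb R^D$ be a smooth compact connected submanifold without boundary, of dimension $d\ge1$ and reach $\tau$. Fix $0<r_0<\tau$. We write $P_T,P_N$ for the tangent and normal projections, $\mathrm{II}$ for the second fundamental form, and $W_u$ for the Weingarten operator. Derivatives are intrinsic. Balls $B(a,r)\subset M$ use Euclidean distance. Throughout, $h=\sigma^2$, and $\sim$ means that the ratio tends to one as $h\to0$.

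Let $Z\sim\mu$ and $X=Z+\sigma\xi$ with $\xi\sim\mathcal N(0,I_D)$. As in Rawal (2026), we work on the event that $X$ lies in the $r_0$-tube, where the nearest-point projection $\pi$ is defined. By the tube formula, the sub-probability density of $\pi(X)$ given $Z=y$ is
$$k(z,y)=(2\pi h)^{-D/2}\int_{u\in N_zM,\ |u|<r_0}e^{-|z+u-y|^2/2h}\det(I-W_u)\,du .$$
Hence the Rao-Blackwellized target is
$$r_\sigma(z)=\mathbb E\Big[\frac{P_T(z)(Z-X)}{h}\,\Big|\,\pi(X)=z\Big]=\frac{\int P_T(z)(y-z)\,k(z,y)\,\mu(dy)}{h\int k(z,y)\,\mu(dy)}.\tag{1}$$

**Definition 3.1 (Equilibrium).** Let $\nu_\sigma$ be the unique invariant law of
$$dZ_t=r_\sigma(Z_t)\,dt+\sqrt2\,dB^M_t .$$

We mostly take $\mu=\sum_{y\in Y}w_y\delta_y$, with $Y$ finite and all $w_y>0$. Then $B_y$ denotes a ball about $y$ of any sufficiently small fixed radius. The chordal and tangential costs are
$$c_y(z)=\tfrac12|z-y|^2,\qquad \ell_y(z)=\tfrac12|P_T(z)(z-y)|^2,$$
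and we put $\phi_{ab}=\ell_a-\ell_b$.

## 4 Two Modes

### 4.1 Barriers

The drift switches from $a$ to $b$ on the hypersurface $\phi_{ab}=0$. Define the *barrier*
$$V_{ab}=\min\{c_a(z):z\in M,\ \phi_{ab}(z)=0\}.$$

Given $m\in M$, a unit vector $v\in T_mM$ and a small $s>0$, let $a,b\in M$ be the points near $m$ with
$$P_T(m)(a-m)=-sv,\qquad P_T(m)(b-m)=sv.$$
By the inverse function theorem, this parametrizes a punctured neighborhood of the diagonal. We call the pairs with $0<s<s_0$ *close*, where $s_0$ is a small constant depending on $M$.

**Proposition 4.1 (Barrier expansion).** *For a close pair, the minimum defining $V_{ab}$ is attained at a unique point $z_{ab}$, where $\nabla c_a=\lambda_{ab}\nabla\phi_{ab}$. Uniformly,*
$$V_{ab}=\tfrac18|a-b|^2+O(s^4),\qquad \lambda_{ab}=\tfrac12+\tfrac14|\mathrm{II}(v,v)|^2s^2+O(s^4),\tag{2}$$
$$V_{ab}-V_{ba}=-\tfrac16\big\langle \mathrm{II}(v,v),(\nabla^\perp_v\mathrm{II})(v,v)\big\rangle s^5+O(s^6).\tag{3}$$
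*If $M$ is real-analytic, so is $V$ on the close pairs.*

The proof is in Appendix A.

### 4.2 Equilibrium Weights

Evaluate the following quantities at $z_{ab}$, with $\phi=\phi_{ab}$ and $\lambda=\lambda_{ab}$. Put $\lambda'=-\langle\nabla c_b,\nabla\phi\rangle/|\nabla\phi|^2$, and let $A$ be the restriction of $\nabla^2(c_a-\lambda\phi)$ to $(\nabla\phi)^\perp$. With $\mathrm B$ the Beta function, define
$$C_{ab}=\frac{|\nabla\phi|}{\mathrm B(\lambda,\lambda')\sqrt{\det A}}\Big(\frac{\det\nabla^2c_b}{\det\nabla^2c_a}\Big)^{\lambda},\qquad \Gamma_{ab}=C_{ab}\Big(\frac{w_b}{w_a}\Big)^{\lambda}e^{-V_{ab}/h}.\tag{4}$$
The constant $C_{ab}$ is positive and depends only on $M,a,b$.

**Theorem 4.2 (Two-mode law).** *If $\mu=w_a\delta_a+w_b\delta_b$ and $|a-b|$ is sufficiently small, then*
$$\frac{\nu_\sigma(B_a)}{\nu_\sigma(B_b)}\sim\frac{\Gamma_{ba}}{\Gamma_{ab}}=\frac{C_{ba}}{C_{ab}}\Big(\frac{w_a}{w_b}\Big)^{\lambda_{ab}+\lambda_{ba}}e^{(V_{ab}-V_{ba})/\sigma^2}.$$

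The proof is completed in Appendix E. For an affine space, the right side reduces to $w_a/w_b$. Curvature raises the exponent above one, and varying curvature makes the barriers unequal.

**Corollary 4.3 (Inconsistency).** *On every $M$ there is a two-point law $\mu$ with $\liminf_{\sigma\to0}\mathcal W_1(\nu_\sigma,\mu)>0$, where $\mathcal W_1$ is the Wasserstein distance. Consequently*
$$\liminf_{\sigma\to0}\ \sup_q\ \mathcal W_1(\nu_\sigma[q],q)>0,$$
*where $q$ ranges over smooth positive densities.*

*Proof.* Since $M$ is compact, $\mathrm{II}(v,v)\ne0$ for some $v$. For small $s$, (2) gives $\lambda_{ab}+\lambda_{ba}>1$. The ratio in Theorem 4.2 has a limit in $[0,\infty]$, and this limit equals $w_a/w_b$ for at most one value of $w_a/w_b$. Any other value proves the first claim.

For fixed $\sigma$, (1) is continuous from the weak topology to the uniform norm. By uniqueness of the invariant law, $\mu\mapsto\nu_\sigma$ is weakly continuous. The second claim follows because smooth positive densities are weakly dense. ∎

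## 5 Training Sets

### 5.1 General Case

Fix a large constant $K$ and then a small constant $\varepsilon_0$, both depending only on $M$ and $r_0$.

**Definition 5.1 (Admissible set).** A finite set $Y\subset M$ is *admissible* at scale $\varepsilon\le\varepsilon_0$ if every point of $M$ is within $\varepsilon$ of $Y$, and distinct points of $Y$ are at least $K\varepsilon^{3/2}$ apart.

Let $\mathcal T_y$ be the set of spanning trees of $Y$ with all edges of length at most $3\varepsilon$, directed toward the root $y$.

**Theorem 5.2 (Tree formula).** *If $Y$ is admissible, then $\int\operatorname{dist}(z,Y)^2\,d\nu_\sigma=O(\sigma^2)$, and for every $y\in Y$,*
$$\nu_\sigma(B_y)\sim\frac{\Sigma_y}{\sum_{x\in Y}\Sigma_x},\qquad \Sigma_y=\sum_{\mathsf T\in\mathcal T_y}\ \prod_{(a,b)\in\mathsf T}\Gamma_{ab}.$$
*In particular, $\nu_\sigma$ converges weakly to a law $\nu_0$ whose support is the set of minimizers of*
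$$\mathcal V_y=\min_{\mathsf T\in\mathcal T_y}\sum_{(a,b)\in\mathsf T}V_{ab}.$$

The proof occupies Appendices B–E. We reduce the diffusion to a Markov chain on $Y$, compute its rates across the unobstructed edges, and show that the other edges are negligible.

Call $M$ *balanced* if $V_{ab}=V_{ba}$ for all close pairs.

**Theorem 5.3 (All or one).**

*(i) If $M$ is balanced, then $\nu_0$ charges every point of every admissible $Y$.*

*(ii) If $M$ is real-analytic and not balanced, then for each $n$ and almost every $n$-tuple forming an admissible set, $\nu_0=\delta_{y_*}$ for a single $y_*\in Y$. This point does not depend on the weights.*

*Proof.* In case (i), the cost of a tree does not depend on its orientation, so $\mathcal V_y$ is constant.

For (ii), let $E(a,b)$ be either $V_{ab}$ or $V_{ab}-V_{ba}$. The set of close pairs is connected if $d\ge2$. If $d=1$, it has two components, exchanged by swapping $a$ and $b$. Thus $E$ does not vanish identically on any component.

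Suppose the mixed derivative $\partial_a\partial_bE$ vanished on a component. Along a short geodesic $\gamma$, we would have $E(\gamma(t_1),\gamma(t_2))=F_1(t_1)+F_2(t_2)$ for $t_1<t_2$. Since this is $O(|t_2-t_1|^2)$, we get $F_1=-F_2$ and $F_2'=0$. Then $E$ vanishes near the diagonal and, by analyticity, on the component. This is a contradiction. Hence $\partial_a\partial_bE\ne0$ almost everywhere.

Now take two directed trees on $\{1,\dots,n\}$ with different roots. Their cost difference is analytic on the open set of tuples for which all their edges are close. The trees differ on some unordered pair $\{i,j\}$. The terms of the difference that involve both $y_i$ and $y_j$ add up to one of the functions $\pm E$. So the difference has a nonzero mixed derivative almost everywhere, and its zero set is null. Outside finitely many such null sets, the numbers $\mathcal V_y$ are distinct. ∎

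**Corollary 5.4 (Random samples).** *Let $M$ be real-analytic and not balanced. Draw $n$ independent points from a density bounded above and below by positive constants. Put $\varepsilon=C(\log n/n)^{1/d}$ with $C$ large, and discard each point that lies within $K\varepsilon^{3/2}$ of an earlier retained point. The expected number discarded is $O(n^{1/2}\log^{3/2}n)$. With probability tending to one, $\nu_0$ for the retained set is a point mass.*

*Proof.* A union bound over an $\varepsilon/4$-net shows that the sample is $\varepsilon/2$-dense with probability tending to one. The retained set is then admissible. The expected number of pairs within $K\varepsilon^{3/2}$ is $O(n^2\varepsilon^{3d/2})$. Every subsample has an absolutely continuous law, so almost surely none lies in the null sets of Theorem 5.3. ∎

### 5.2 Hyperspheres

**Corollary 5.5.** *Let $Y$ be admissible.*

*(i) Suppose any two points of $M$ are exchanged by a Euclidean isometry preserving $M$. If the weights are equal, then $\nu_0=\mu$.*

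*(ii) On $S^d$, suppose the pairwise distances in $Y$ are distinct. If $\{a,b\}$ is an edge of the minimum spanning tree, of angular length $2\theta$, then*
$$\nu_0(a)/\nu_0(b)=(w_a/w_b)^{\sec\theta}.$$
*This is also the limit in Theorem 4.2 on $S^d$.*

*Proof.* In (i), $V$, $\lambda$ and $C$ are symmetric. With equal weights $\Gamma$ is symmetric, so $\Sigma_y$ is constant.

On $S^d$ we have $\ell_y=\frac12(1-\langle z,y\rangle^2)$, so $z_{ab}$ is the geodesic midpoint. There $V_{ab}=1-\cos\theta$, $|\nabla c_a|=\sin\theta$ and $|\nabla\phi_{ab}|=2\sin\theta\cos\theta$. Hence $\lambda_{ab}=\frac12\sec\theta$. The minimum spanning tree dominates every $\Sigma_y$, and moving its root from $a$ to $b$ reverses one edge. ∎

Part (i) covers spheres and their products. It also covers $SO(p)\subset\mathbb R^{p\times p}$, through the isometry $x\mapsto ax^\top b$.

### 5.3 Hypersurfaces and Curves

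**Corollary 5.6.** *A hypersurface is balanced if and only if it is a round sphere.*

*Proof.* Spheres are balanced by symmetry. If a hypersurface is balanced, (3) says that the product of the scalar polynomials $\mathrm{II}(v,v)$ and $(\nabla_v\mathrm{II})(v,v)$ vanishes. By the Codazzi equation, at each point either $\mathrm{II}=0$ or $\nabla\mathrm{II}=0$. So $|\mathrm{II}|^2$ is constant, and it is positive by compactness. Thus $\mathrm{II}$ is parallel and the mean curvature is constant. By Alexandrov's theorem, $M$ is a round sphere. ∎

**Corollary 5.7.** *Let $Y$ consist of $n$ points equally spaced by arclength on a closed curve of curvature $\kappa$, with $n$ large. Every point in the support of $\nu_0$ satisfies $\kappa^2\ge\max\kappa^2-O(1/n)$.*

*Proof.* Let $l$ be the spacing and take $\varepsilon=0.6\,l$, so that only neighbors are joined. For neighbors, (3) gives
$$V_{ab}-V_{ba}=-\tfrac{l^4}{384}\big(\kappa^2(b)-\kappa^2(a)\big)+O(l^6).$$
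Moving the root of an optimal tree from $x$ to $y$ reverses at most $n$ edges. Therefore
$$\mathcal V_y\le\mathcal V_x-\tfrac{l^4}{384}\big(\kappa^2(y)-\kappa^2(x)\big)+O(l^5).$$
Take $x$ to minimize $\mathcal V$ and $y$ to maximize $\kappa^2$ on $Y$. ∎

## 6 Discussion

**The role of Rao-Blackwellization.** Let $p_\sigma$ be the density of $X$. The field $r_\sigma(z)$ is the conditional average of $P_T(z)\nabla_{\mathbb R^D}\log p_\sigma(X)$ over the fiber. If one evaluates that score at $X=z$ instead, the drift is the gradient of $\log p_\sigma|_M$. Its equilibrium is proportional to $\sum_yw_ye^{-c_y/h}$, which tends to $\mu$. The collapse is therefore caused by the fiber average.

**$S^2$.** The extrinsic $\sigma^2$ bias found by Rawal (2026) vanishes on $S^2$. The exponent $\sec\theta$ is the same in every dimension, so that cancellation does not protect mode weights.

**Limitations and open directions.** We send $\sigma\to0$ with the training set fixed. Transitions between training points are then exponentially rare, and we make no claim about annealed samplers run for short times. We have not removed the separation hypothesis. We have also not classified balanced manifolds in higher codimension. By (3), each of their geodesics must have constant curvature as a space curve.

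## A Geometry of a Close Pair

The reach inequality states that $|P_N(z)(z-y)|\le|z-y|^2/2\tau$. Differentiation gives
$$\nabla c_y=P_T(z)(z-y),\qquad\nabla^2c_y=I+W_{P_N(z)(z-y)},\qquad\nabla\ell_y=\nabla^2c_y\,\nabla c_y .$$
Since $c_y-\ell_y=\frac12|P_N(z)(z-y)|^2$, we also have
$$\nabla^j(c_y-\ell_y)=O(|z-y|^{4-j})\quad(j=0,1,2),\qquad \nabla^2c_y=I+O(|z-y|^2).\tag{5}$$
Fix a small $r_1\le r_0/2$ depending only on $M$ and $r_0$.

*Proof of Proposition 4.1.* Write $M$ near $m$ as the graph of $g:T_mM\to N_mM$. Then
$$g(sv)=\tfrac12s^2\,\mathrm{II}(v,v)+\tfrac16s^3(\nabla_v^\perp\mathrm{II})(v,v)+O(s^4).$$
Use the coordinate $z=m+s\zeta+g(s\zeta)$. The functions $\tilde c=s^{-2}c_a$ and $\tilde\phi=s^{-2}\phi_{ab}$ extend smoothly to $s=0$. On bounded sets, with all $\zeta$-derivatives,
$$\tilde c=\tfrac12|\zeta+v|^2+O(s^2),\qquad\tilde\phi=2\langle\zeta,v\rangle+O(s^2).$$
At $s=0$, the system $d\tilde c=\lambda\,d\tilde\phi$, $\tilde\phi=0$ has the nondegenerate solution $(\zeta,\lambda)=(0,\frac12)$. The implicit function theorem gives a solution with $\zeta=O(s^2)$, analytic if $M$ is. Call the corresponding point $z_{ab}$. There $\nabla\phi_{ab}\neq0$, and both $\lambda$ and $\lambda'$ are $\frac12+O(s^2)$.

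By (5), the function $c_a-\lambda\phi_{ab}$ has Hessian at least $\frac12I$ on $B(a,3r_1)$. It is critical at $z_{ab}$, so
$$c_a-\lambda\phi_{ab}\ge c_a(z_{ab})+\tfrac14|z-z_{ab}|^2\quad\text{on }B(a,r_1).\tag{6}$$
Outside this ball, $c_a>c_a(z_{ab})$. Thus $z_{ab}$ is the unique minimizer and $V_{ab}=c_a(z_{ab})$.

Since $\phi_{ab}(m)=0$ and $|m-z_{ab}|=O(s^3)$, Taylor's theorem for $c_a-\lambda\phi_{ab}$ gives
$$V_{ab}=c_a(m)+O(s^6)=\tfrac12s^2+\tfrac12|g(-sv)|^2+O(s^6).$$
Replacing $v$ by $-v$ and subtracting proves (3). Since $|a-b|^2=4s^2+O(s^6)$, the first part of (2) also follows.

Finally, $\tilde\phi(\zeta)=\tilde\phi(0)=0$ gives $\langle\zeta,v\rangle=O(s^4)$. Hence the $v$-derivatives of $\tilde c$ and $\tilde\phi$ at $\zeta$ differ by $O(s^4)$ from their values at $0$. Those values are $1$ and
$$2-\langle \mathrm{II}(v,v),g(sv)+g(-sv)\rangle=2-s^2|\mathrm{II}(v,v)|^2+O(s^4).$$
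Taking the quotient gives the expansion of $\lambda_{ab}$. ∎

## B Reduction to a Markov Chain

We treat two cases together: either $Y$ is admissible at scale $\varepsilon$, or $Y=\{a,b\}$ and $\varepsilon=|a-b|\le\varepsilon_0$. Put
$$\varepsilon_1=K\varepsilon^{3/2},\qquad\eta=\varepsilon_1^2/8.$$
Constants in $O(\cdot)$ terms not involving $h$ depend only on $M$ and $r_0$. We choose $K$ large compared with them, and then $\varepsilon_0$ small. In particular, $\varepsilon_1\le\varepsilon$. Constants in $O(h)$ and $\lesssim$ may also depend on $Y$ and $w$.

### B.1 Posterior Weights

Let $p_y(z)=w_yk(z,y)/\sum_xw_xk(z,x)$. After a time change, the generator and its adjoint are
$$L=h\Delta-\langle G,\nabla\rangle,\qquad L^*u=\operatorname{div}(h\nabla u+Gu),\qquad G=\sum_yp_y\nabla c_y .$$

For $|z-y|\le r_1$, splitting the Gaussian into tangent and normal parts gives
$$(2\pi h)^{d/2}k(z,y)=e^{-\ell_y(z)/h}F_h(z,y),\qquad F_h\to\det\nabla^2c_y>0\ \text{ in }C^\infty.\tag{7}$$
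Indeed, $F_h$ is a Gaussian average of the polynomial $\det(I-W_u)$ about $P_N(z)(y-z)$, truncated at a distance of at least $r_0/2$ from that center.

For all $z,y$ and normal $|u|<r_0$, the reach inequality gives $|z+u-y|^2\ge(1-r_0/\tau)|z-y|^2$. Hence for $|z-y|\ge r_1$, the kernel and its derivatives are $O(e^{-c/h})$, with $c=c(M,r_0)>0$.

Call $y\ne a$ a *neighbor* of $a$ if $|y-a|\le12\varepsilon$. On $B(a,4\varepsilon)$ we obtain
$$h^j\big|\nabla^j(p_y/p_a)\big|\lesssim\bar p_y:=\begin{cases}e^{\phi_{ay}/h}&\text{if $y$ is a neighbor of $a$},\\ e^{-20\varepsilon^2/h}&\text{otherwise}.\end{cases}\tag{8}$$
For neighbors, $p_y/p_a$ is comparable to $\bar p_y$. On $B(a,\varepsilon_1/4)$, the field $G-\nabla c_a$ is exponentially small with its derivatives. Therefore
$$Lc_a\le Ch-c_a\quad\text{on }B(a,\varepsilon_1/4).\tag{9}$$

### B.2 The Equilibrium Near an Atom

Let $\rho$ be the smooth positive density of $\nu_\sigma$.

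**Lemma B.1.** *For each fixed $R$, we have $\rho\sim\rho(a)e^{-c_a/h}$ uniformly on $B(a,R\sqrt h)$. Moreover, $\nu_\sigma(B_a)\sim(2\pi h)^{d/2}\rho(a)$.*

*Proof.* Put $u_h(x)=(\rho e^{c_a/h})(\exp_a\sqrt h\,x)/\rho(a)$. These positive functions satisfy $u_h(0)=1$. They solve elliptic equations whose coefficients converge smoothly on compact sets to those of $\Delta u-\langle x,\nabla u\rangle=0$. By Harnack and Schauder estimates, every subsequence has a further subsequence converging to a positive solution on $\mathbb R^d$. Such a solution is constant, because the Ornstein–Uhlenbeck process is recurrent. This proves the first claim.

Choose a smooth concave nondecreasing $\Theta$ with $\Theta'(c_a)=1$ on $B_a$ and $\Theta'(c_a)=0$ outside $B(a,\varepsilon_1/4)$. By (9),
$$0=\int L\Theta(c_a)\,d\nu_\sigma\le\int\Theta'(c_a)(Ch-c_a)\,d\nu_\sigma .$$
By Markov's inequality, all but a fraction $2C/R^2$ of the measure $\Theta'(c_a)\nu_\sigma$ lies in $B(a,R\sqrt h)$. Integrate the first claim and let $R\to\infty$. ∎

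### B.3 Transition Rates

Fix a large $R$ and let $U_y$ be the closed ball of radius $R\sqrt h$ about $y$. Let $\psi_b(z)$ be the probability that the diffusion started at $z$ hits $U_b$ before any other $U_y$. Then $\sum_b\psi_b=1$. As a distribution, $L\psi_b$ is the measure $h\,\partial_n\psi_b\,dS$ on $\bigcup_y\partial U_y$, with $n$ pointing out of $U_y$. This measure is nonnegative on $\partial U_a$ for $a\ne b$.

Put $J_{ab}=\int_{\partial U_a}\rho\,h\,\partial_n\psi_b\,dS$. Then $\sum_bJ_{ab}=0$ and $\sum_aJ_{ab}=\int\psi_bL^*\rho=0$. Thus $(\rho(a))_{a\in Y}$ is exactly invariant for the Markov chain with rates $J_{ab}/\rho(a)$. By Lemma B.1, for $a\ne b$,
$$\frac{J_{ab}}{\rho(a)}=(1+o(1))\,Q_{ab},\qquad Q_{ab}=\int_{\partial U_a}e^{-c_a/h}\,h\,\partial_n\psi_b\,dS.\tag{10}$$

To estimate $Q_{ab}$, choose a smooth $\chi$ equal to $0$ on $[0,\frac14]$ and $1$ on $[\frac12,1]$. Choose a cutoff $\vartheta$ supported in $B(a,4\varepsilon)$ and equal to $1$ on $B(a,3\varepsilon)$. Set
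$$\rho_a=\vartheta\,\chi(p_a)\,e^{-c_a/h}.$$
This function equals $e^{-c_a/h}$ near $U_a$ and vanishes near every other $U_y$. Hence
$$Q_{ab}=\int_M\psi_b\,L^*\rho_a .\tag{11}$$
On $B(a,3\varepsilon)$,
$$L^*\rho_a=\operatorname{div}(e^{-c_a/h}\,\Xi),\qquad\Xi=h\nabla[\chi(p_a)]+\chi(p_a)\sum_yp_y\nabla(c_y-c_a).\tag{12}$$
By (8), on this ball,
$$|L^*\rho_a|\lesssim h^{-1}e^{-c_a/h}\,\mathbf 1_{\{p_a\ge1/4\}}\sum_{y\ne a}\bar p_y .\tag{13}$$
Where $p_a\ge\frac14$, we have $\phi_{ay}\le O(h)$ for each neighbor $y$, so all $\bar p_y\lesssim1$.

In the admissible case, $\{p_a\ge\frac14\}\subset B(a,2\varepsilon)$ for small $h$, so nothing outside $B(a,3\varepsilon)$ contributes to (11). In the two-point case that contribution is $\lesssim e^{-4\varepsilon^2/h}$.

## C A Global Bound on the Hitting Probabilities

In this appendix $Y$ is admissible. Let $\mathcal D(a,b)$ be the shortest-path distance in the complete graph on $Y$ with edge weights $\frac14|x-y|^2$. Fix $b\in Y$ and set $f_y=-\mathcal D(y,b)$. Then $|f_x-f_y|\le\frac14|x-y|^2$.

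The next lemma is a case of Wells's theorem. We include the proof because we need (14).

**Lemma C.1.** *There is $f\in C^{1,1}(\mathbb R^D)$ with $f(y)=f_y$ on $Y$ and $|\nabla f|\le\operatorname{dist}(\cdot,Y)$. For $a,y\in Y$ and $\theta\in[0,1]$, it satisfies*
$$f\le f_a+c_a+\theta\Big(c_y-c_a+f_y-f_a-\tfrac14|a-y|^2\Big)+\tfrac14\theta^2|a-y|^2 .\tag{14}$$

*Proof.* For a probability vector $(\theta_y)$ with mean $\bar y=\sum\theta_yy$, define
$$f(x)=\min_{(\theta_y)}\ \sum_y\theta_y\Big(f_y+\tfrac12|x-y|^2-\tfrac14|y-\bar y|^2\Big).$$
Two-point vectors give (14). At $x=a$, the sum is at least $\sum\theta_y(f_y+\frac14|a-y|^2)\ge f_a$. So $f(a)=f_a$.

The function $f-\frac12|x|^2$ is a minimum of affine functions, hence concave. Adding $\frac12|x|^2$ to the sum gives
$$|x-\bar y/2|^2+\sum_y\theta_y\big(f_y+\tfrac14|y|^2\big),$$
which is jointly convex in $x$ and $(\theta_y)$. So $f+\frac12|x|^2$ is convex. These two facts imply that $\nabla f$ is 1-Lipschitz. Since $f\le f_a+c_a$ with equality at $a$, we have $\nabla f(a)=0$ for every $a\in Y$. ∎

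**Lemma C.2.** *We have $\int\operatorname{dist}(z,Y)^2d\nu_\sigma=O(h)$. There is $\gamma=1-O(\varepsilon^2)$, with $\gamma<1$, such that for $a\ne b$,*
$$\psi_b\lesssim e^{(c_a+\gamma f)/2h}\ \text{ on }B(a,4\varepsilon),\qquad Q_{ab}\lesssim h^{-1}e^{-\gamma\mathcal D(a,b)/2h}.\tag{15}$$

*Proof.* Define
$$\Lambda=-h\log\sum_yw_y(2\pi h)^{d/2}k(\cdot,y),\qquad N^2=\sum_yp_y|z-y|^2\ge\operatorname{dist}(z,Y)^2.$$
Atoms farther than $2\varepsilon$ from $z$ make exponentially small contributions below. For the others, (5) and (7) give
$$g_y:=-h\nabla\log k(\cdot,y)=\nabla c_y+O(\varepsilon^2|z-y|)+O(h).$$
Moreover, $|\nabla c_y|=(1+O(\varepsilon^2))|z-y|$ and $\operatorname{div}g_y$ is bounded. Differentiating $\Lambda$ gives
$$\nabla\Lambda=\sum p_yg_y,\qquad h\Delta\Lambda=|\nabla\Lambda|^2-\sum p_y|g_y|^2+O(h).$$
Writing $\mathcal E$ for any term of size $O(\varepsilon^2N^2)+O(h)$, we conclude that
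$$G=\nabla\Lambda+O(\varepsilon^2N)+O(h),\qquad|\nabla\Lambda|^2\le N^2+\mathcal E,\qquad h\Delta\Lambda=|\nabla\Lambda|^2-N^2+\mathcal E .$$
Thus $L\Lambda\le-\frac12N^2+O(h)$. Integrating against $\nu_\sigma$ proves the first claim.

Let $\gamma=1-C_1\varepsilon^2$ and $S=\frac12(\Lambda+\gamma f)$. Almost everywhere,
$$\begin{aligned}he^{-S/h}Le^{S/h}&=|\nabla S|^2-\langle G,\nabla S\rangle+h\Delta S\\&=\tfrac14\gamma^2|\nabla f|^2+\tfrac14|\nabla\Lambda|^2-\tfrac12N^2+\mathcal E\\&\le-\varepsilon^2N^2+O(h),\end{aligned}$$
provided $C_1=C_1(M)$ is large. For $R$ large, $e^{S/h}$ is therefore a $W^{2,\infty}$ supersolution outside $\bigcup_yU_y$. On $U_b$ we have $S=O(h)$. The weak maximum principle gives $\psi_b\lesssim e^{S/h}$.

Since $\Lambda\le c_a+O(h)$ on $B(a,4\varepsilon)$, the first bound in (15) follows. The second follows from it, (11), (13) and $f\le f_a+c_a$. ∎

## D The Sharp Rate Across an Essential Edge

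Give the complete graph on $Y$ the reduced weights $\frac14|x-y|^2-\eta$, which are positive. Call $(a,b)$ *essential* if the single edge is a shortest path from $a$ to $b$ for these weights. Every edge of a shortest path is essential, so the essential edges connect $Y$.

If $(a,b)$ is essential, comparison with paths of at least two edges gives
$$\mathcal D(a,b)=\tfrac14|a-b|^2,\qquad\tfrac14|a-y|^2+\mathcal D(y,b)\ge\tfrac14|a-b|^2+\eta\quad(y\ne a,b).\tag{16}$$
At the Euclidean midpoint $o=(a+b)/2$, this yields
$$c_y(o)-c_a(o)=\tfrac14\big(|a-y|^2+|y-b|^2-|a-b|^2\big)\ge\eta\quad(y\ne a,b).\tag{17}$$

Essential edges have length at most $3\varepsilon$. This is clear in the two-point case. In the admissible case, chaining atoms along a geodesic gives $\mathcal D=O(\varepsilon)$, so $|a-b|=O(\sqrt\varepsilon)$. Some atom lies within $\varepsilon+O(|a-b|^2)$ of $o$. By (17), no atom is closer to $o$ than $|a-b|/2$. The bound follows.

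**Proposition D.1.** *If $(a,b)$ is essential, then $Q_{ab}\sim(2\pi h)^{(d-1)/2}\,\Gamma_{ab}$.*

Write $\phi=\phi_{ab}$, $\lambda=\lambda_{ab}$ and $t=\log(p_b/p_a)$. We first identify $\psi_b$ near $z_{ab}$.

### D.1 The Transition Layer

**Lemma D.2.** *If $z_h\to z_{ab}$ and $t(z_h)\to t_*\in\mathbb R$, then*
$$\psi_b(z_h)\to\Psi(t_*):=\frac1{\mathrm B(\lambda,\lambda')}\int_{-\infty}^{t_*}\frac{e^{\lambda t}\,dt}{(1+e^t)^{\lambda+\lambda'}} .$$

*Proof. A comparison function.* Let $\mathcal F$ consist of $c_a-8\varepsilon^2$ and the functions $\phi_{ay}$ for neighbors $y$ of $a$. We claim that each $\varphi\in\mathcal F$ has $\langle\nabla c_a,\nabla\varphi\rangle>0$ at its zeros in $\overline B(a,4\varepsilon)$. This is clear for the first function. Where $\phi_{ay}=0$, we have $|\nabla c_a|=|\nabla c_y|$, so (5) gives
$$\langle\nabla c_a,\nabla\phi_{ay}\rangle=\tfrac12|P_T(z)(y-a)|^2+O(\varepsilon^4)\ge\tfrac14\varepsilon_1^2-O(\varepsilon^4)>0.$$
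By compactness, there is $t_0>0$ such that $\langle\nabla c_a,\nabla\varphi\rangle\ge t_0$ wherever $|\varphi|\le t_0$ in this ball.

For a large constant $t_1$, let
$$\Omega=\{z\in B(a,4\varepsilon):\phi_{ay}(z)<-t_1h\text{ for all neighbors }y\}\setminus U_a .$$
This set meets no $U_y$. On it, $|G-\nabla c_a|\lesssim e^{-t_1}+o(1)$. Choose $\alpha>0$ small, then $t_1$ large, then $h$ small. The identity
$$Le^{\alpha\varphi/h}=\tfrac\alpha h\big(\alpha|\nabla\varphi|^2-\langle G,\nabla\varphi\rangle+h\Delta\varphi\big)e^{\alpha\varphi/h}$$
shows that the left side is nonpositive on $\Omega\cap\{\varphi\ge-t_0\}$. It is exponentially small on the rest of $\Omega$.

Also $Lc_a\le-h$ on $\Omega$. In $B(a,\varepsilon_1/4)$ this follows from (9), since $R$ is large. Elsewhere it holds because $|\nabla c_a|$ is bounded below. Therefore
$$\Phi=hc_a+\sum_{\varphi\in\mathcal F}e^{\alpha\varphi/h}$$
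satisfies $L\Phi\le0$ on $\Omega$. It is at least $e^{-\alpha t_1}$ on $\overline B(a,4\varepsilon)\setminus(\Omega\cup U_a)$. By the maximum principle, $1-\psi_a\lesssim\Phi$ on $B(a,4\varepsilon)$.

We have $|z_{ab}-o|=O(\varepsilon^2)$. So (5) and (17) give $\ell_y-\ell_a\ge\eta-O(\varepsilon^3)>0$ at $z_{ab}$, for every neighbor $y\notin\{a,b\}$ of $a$ or $b$. Near $z_{ab}$, all atoms other than $a,b$ thus have exponentially small posterior weight. Using $\Phi$ and its analogue for $b$, we obtain on a fixed neighborhood of $z_{ab}$
$$\psi_b\le1-\psi_a\lesssim h+e^{\alpha t},\qquad1-\psi_b\lesssim h+e^{-\alpha t}.\tag{18}$$

*Rescaling.* By Schauder estimates, $\psi_b(\exp_{z_h}hx)$ converges along subsequences to a bounded solution on $\mathbb R^d$ of
$$\Delta u-\big\langle(1-p)\nabla c_a+p\nabla c_b,\nabla u\big\rangle=0,\qquad p=\frac{e^t}{1+e^t},\quad t=t_*+\langle\nabla\phi,x\rangle .$$
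Here the gradients of $c_a,c_b,\phi$ are frozen at $z_{ab}$. For the diffusion with this generator, $t$ is itself a diffusion, with generator
$$|\nabla\phi|^2\big(\partial_t^2-(\lambda-(\lambda+\lambda')p)\,\partial_t\big).$$
Its scale function is $\Psi$, which has range $(0,1)$. Hence $t\to+\infty$ with probability $\Psi(t_*)$, and $t\to-\infty$ otherwise. By (18), $u$ tends uniformly to $1$ and $0$ in these two limits. Bounded martingale convergence gives $u(0)=\Psi(t_*)$. ∎

### D.2 Proof of Proposition D.1

*The other atoms are negligible.* Insert (13) in (11). Since $V_{ab}\le2\varepsilon^2$, the cutoff $\vartheta$ and the non-neighbors contribute exponentially less than $e^{-V_{ab}/h}$.

Let $y\ne b$ be a neighbor of $a$. This occurs only in the admissible case. By (16), $f_y-f_a-\frac14|a-y|^2\le-\eta$. Taking $\theta=\eta/(72\varepsilon^2)$ in (14) and using (5), we get
$$f\le f_a+c_a+|\phi_{ay}|-\frac{\eta^2}{144\varepsilon^2}+O(\varepsilon^4)\quad\text{on }B(a,4\varepsilon).$$
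On this ball $f=O(\varepsilon^2)$, so $\gamma f=f+O(\varepsilon^4)$. Where $p_a\ge\frac14$, we also have $\phi_{ay}\le O(h)$. On that set, (15) therefore gives
$$e^{-c_a/h}\,\psi_b\,\bar p_y\lesssim\exp\Big[-\frac1h\Big(\tfrac18|a-b|^2+\frac{\eta^2}{288\varepsilon^2}-O(\varepsilon^4)\Big)\Big].$$
Now $\eta^2/\varepsilon^2=K^4\varepsilon^4/64$. By (2), for $K$ large the right side is at most $e^{-(V_{ab}+\varepsilon^4)/h}$.

*The main term.* By (6), the term $y=b$ in (13) is at most a constant times
$$h^{-1}e^{-V_{ab}/h}\exp\Big[-\frac{|z-z_{ab}|^2/4+(1-\lambda)|\phi|}{h}\Big].$$
Consequently, restricting (11) to $\{|\phi|\le R'h,\ |z-z_{ab}|\le R'\sqrt h\}$ changes it by a multiple of $h^{(d-1)/2}e^{-V_{ab}/h}$ that tends to zero as $h\to0$ and then $R'\to\infty$.

On this region use the coordinates $\phi/h$ and $\zeta$, where $\sqrt h\,\zeta$ is the component of $\exp_{z_{ab}}^{-1}z$ orthogonal to $\nabla\phi(z_{ab})$. Let $\varkappa$ be the value of $w_b\det\nabla^2c_b/(w_a\det\nabla^2c_a)$ at $z_{ab}$. By (7), $t=\phi/h+\log\varkappa+o(1)$. Hence, uniformly on the region,
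$$e^{-c_a/h}\sim\varkappa^\lambda e^{-V_{ab}/h}\,e^{-\lambda t}\,e^{-\langle A\zeta,\zeta\rangle/2},\qquad d\mathrm{Vol}\sim\frac{h^{(d+1)/2}}{|\nabla\phi|}\,dt\,d\zeta .$$

Regard $\chi=\chi(1/(1+e^t))$ as a function of $t$, and put $\omega=\partial_t\chi-(\lambda+\lambda')p\chi$. In (12), $\langle\Xi,\nabla\phi\rangle=|\nabla\phi|^2\omega+o(1)$ and $h\operatorname{div}\Xi=|\nabla\phi|^2\partial_t\omega+o(1)$. Since $\nabla c_a=\lambda\nabla\phi$ at $z_{ab}$,
$$he^{c_a/h}L^*\rho_a=|\nabla\phi|^2(\partial_t\omega-\lambda\omega)+o(1).$$
Combining these formulas with Lemma D.2 gives
$$Q_{ab}=(2\pi h)^{(d-1)/2}\,\frac{|\nabla\phi|\,\varkappa^\lambda}{\sqrt{\det A}}\,e^{-V_{ab}/h}\Big(\int_{\mathbb R}\Psi\,\partial_t(e^{-\lambda t}\omega)\,dt+o(1)\Big).$$
The function $e^{-\lambda t}\omega$ vanishes at both ends. After integration by parts, the integral equals
$$-\frac1{\mathrm B(\lambda,\lambda')}\int_{\mathbb R}\partial_t\Big(\frac{\chi}{(1+e^t)^{\lambda+\lambda'}}\Big)dt=\frac1{\mathrm B(\lambda,\lambda')} .$$
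Comparison with (4) completes the proof. ∎

## E Proofs of Theorems 4.2 and 5.2

*Proof of Theorem 4.2.* Both directed edges are essential. Invariance of the two-state chain gives $\rho(a)Q_{ab}\sim\rho(b)Q_{ba}$. Apply Proposition D.1 and Lemma B.1. ∎

*Proof of Theorem 5.2.* Concentration near $Y$ was proved in Lemma C.2. By Proposition D.1, the chain in (10) is irreducible for small $h$.

We use the Markov chain tree theorem (Freidlin and Wentzell, 2012, Chapter 6, Lemma 3.1). It says that the invariant mass of a state of a finite irreducible chain is proportional to the sum, over spanning trees directed toward that state, of the products of the edge rates.

Consider two systems of rates $q_{ab}$. The first is $(2\pi h)^{-(d-1)/2}Q_{ab}$. The second is $\Gamma_{ab}$ for $|a-b|\le3\varepsilon$, and zero otherwise. They are asymptotically equal on essential edges. By Lemma B.1, it suffices to show that in each system the trees containing a non-essential edge are negligible.

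Write $q_{ab}\preceq e^{-x/h}$ if the inequality holds up to a power of $h$. By (15) and (2), both systems satisfy
$$q_{ab}\preceq e^{-[\gamma\mathcal D(a,b)/2-O(\varepsilon^4)]/h},\qquad q_{ab}\preceq e^{-[\eta-O(\varepsilon^4)]/h}.\tag{19}$$
The second bound follows from the first because $\mathcal D(a,b)\ge\varepsilon_1^2/4=2\eta$.

Let $\mathsf T$ be a tree with root $y$ that contains a non-essential edge $(a,b)$. Take a shortest path $\mathsf P$ from $a$ to $b$ for the reduced weights. It has $j\ge2$ edges, all essential, and reduced length at most $\mathcal D(a,b)-\eta$. By (2),
$$\sum_{e\in\mathsf P}V_e\le\tfrac12\mathcal D(a,b)+\tfrac12(j-1)\eta+O(j\varepsilon^4).\tag{20}$$
Also $\mathcal D(a,b)\le\frac94j\varepsilon^2$, so $\gamma\mathcal D(a,b)=\mathcal D(a,b)-O(j\varepsilon^4)$.

Replace $(a,b)$ by $\mathsf P$, counting repeated edges with multiplicity. Every vertex still has a directed path to $y$. Deleting a suitable set $\mathsf O$ of $j-1$ edges therefore leaves a tree $\mathsf T'$ with root $y$. Write $q(\cdot)$ for the product of the rates over a set of edges. Then
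$$q(\mathsf T)\,q(\mathsf P)=q_{ab}\,q(\mathsf T')\,q(\mathsf O).$$
Estimate $q(\mathsf P)$ by Proposition D.1 and (20), and estimate $q_{ab}$ and $q(\mathsf O)$ by (19). This gives
$$q(\mathsf T)\preceq q(\mathsf T')\exp\Big[-\frac{(j-1)\eta/2-O(j\varepsilon^4)}h\Big].$$
Since $\eta=K^2\varepsilon^3/8$, the last factor is exponentially small. The tree $\mathsf T'$ has fewer non-essential edges than $\mathsf T$. Iterating, we find a tree of essential edges with the same root whose weight is exponentially larger than $q(\mathsf T)$. There are finitely many trees, so the formula for $\nu_\sigma(B_y)$ follows.

Finally, $e^{\mathcal V_y/h}\Sigma_y$ converges to a positive constant for each $y$. Together with concentration near $Y$, this gives the weak limit and its support. ∎
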